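# Cost Shaping for Locally Bounded Queueing Networks: A Dimension-Free Approximation Ratio and a Logarithmic Barrier in Heavy Traffic

Claude

*Autonomous unpublished manuscript*

We study average-cost control of open Markovian queueing networks with fixed routing and linear costs. Suppose that the local parameters of the network are bounded. These are the peak-to-mean service ratios, degrees, ratios of service rates, route lengths, and usage costs relative to holding costs. We give a polynomial-time algorithm whose policy costs at most $O(\log^2\frac{2}{1-\rho})$ times the optimum, where $\rho<1$ is the traffic intensity. This factor depends neither on the network size $N$ nor on the spread of the holding costs. It is also $O(\log N\,\log\frac{2}{1-\rho})$. The algorithm uses a cost-shaping linear program with quadratic basis functions, and it estimates the optimal cost within the same factors. For this estimation problem, with activities allowed to use several resources, the exponent of $\log\frac{2}{1-\rho}$ in the second bound cannot be lowered unless FPT = W[1].

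*Key words:* approximate dynamic programming; linear programming; average cost; queueing networks; approximation algorithms

## 1. Introduction.

Approximate linear programming (ALP) fits a combination of basis functions to the value function of a Markov decision process [6]. De Farias and Van Roy [7] adapted it to average-cost problems by adding restarts and a cost-shaping term. For a single queue with a controlled service rate, they obtained a guarantee for a whole class of problems. That guarantee involves the traffic intensity and the approximation error of a basis, which is left to the user.

The motivating applications are networks with many queues. There one would like an explicit basis, a polynomial-time algorithm, and a guarantee relative to the optimal cost that does not deteriorate as queues are added. We provide these for networks with bounded local parameters.

**Challenges in network control.** A constant allocation of capacity turns such a network into a Jackson network, and its cost is within a factor $O(1/(1-\rho))$ of optimal. We know of no better ratio in the literature that holds for all sizes and all holding costs in this class. An improvement faces two difficulties.

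- A good policy moves congestion into cheap buffers. A lower bound must account for every way of doing so, including nonlinear and history-dependent ones.
- In a large network, some queue is nearly always far from its target. A policy cannot rely on an event on which the whole network behaves well.

**The cost-shaping LP and a performance bound.** We use quadratic basis functions, with one slack function for each buffer and each constraint on actions. The square roots of the penalties that keep the LP bounded form a convex set. We show that this set describes the achievable mean queue lengths, buffer by buffer, up to logarithmic factors. Optimizing over it selects the penalties and yields a policy. For bounded local parameters, the approximation ratio is

$$O\Big(\log\tfrac{2}{1-\rho}\cdot\min\big\{\log\tfrac{2}{1-\rho},\ \log N\big\}\Big).$$

Theorem 3.2 gives the general bound. It is linear in the peak-to-mean ratio, up to logarithms, and polylogarithmic in the other local parameters.

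**Size vs. traffic.** The size can thus be removed from the ratio. The traffic intensity cannot. Even with all local parameters at most three, estimating the optimal cost within any fixed power of $\log N$ is NP-hard. Allowing a further factor $(\log\frac{2}{1-\rho})^\alpha$ with $\alpha<1$ does not make the problem tractable unless FPT = W[1]. Both statements use activities that hold several resources at once.

**Literature review.** Quadratic test functions were used to bound network performance by Bertsimas et al. [2] and Kumar and Kumar [16]. Papadimitriou and Tsitsiklis [21] proved that exact control of closed networks is intractable. For a fixed network in heavy traffic, Dai and Lin [5] prove asymptotic optimality results under resource pooling, and Budhiraja and Ghosh [4] prove convergence of discounted value functions. Shah et al. [22] obtain optimal scaling of the total queue size for a class of single-hop networks. Ata et al. [1] compute diffusion-based policies in high dimension and support their near-optimality numerically. Li et al. [17] study automatic selection of weights in ALP. Section 7 credits the techniques that we borrow.

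**Paper organization.** Section 2 defines the model. Section 3 presents the LP and the performance bound, and §4 describes the policy. Section 5 states the hardness results. Section 6 treats two standard models, and §7 discusses prior work and limitations. Proofs are in the appendix.

## 2. Problem formulation.

A network has $n$ buffers, $p$ activities, and a finite set of resources. Let $N$ be the total number of all three. Jobs arrive at buffer $i$ in a Poisson stream of rate $\ell_i\ge0$. Activity $j$ serves buffer $i(j)$ and, when run at level $a_j$, completes jobs at rate $\mu_ja_j$. A job completed at $i$ moves to $i'$ with probability $P_{ii'}$ and otherwise leaves. The matrix $P$ has spectral radius less than one.

The set of allocations is
$$\mathcal A=\{a\in\Re^p: a\ge0,\ Ca\le\mathbf 1\},$$
where $C\ge0$ has one row per resource. Levels are scaled so that the largest entry of each column of $C$ is one. We write all $N-n$ inequalities that define $\mathcal A$ as
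$$\sigma_k(a)=\sigma_k(0)+c_k^Ta\ge0.$$
Each slack $\sigma_k(a)$ is either an activity level or the idle fraction of a resource, so it lies in $[0,1]$ on $\mathcal A$.

### 2.1. Average cost.

Let $x_t$ be the vector of queue lengths, with $x_0=0$. A policy $u$ chooses a predictable allocation $a_t\in\mathcal A$, with $a_{t,j}=0$ when buffer $i(j)$ is empty. It may use the history and independent randomization. Given holding costs $w>0$ and usage costs $d\ge0$, let
$$\lambda_u=\limsup_{T\to\infty}\frac1T\,\mathrm E\int_0^T(w^Tx_t+d^Ta_t)\,dt,\qquad \lambda^*=\inf_u\lambda_u.$$

Put $S_{ij}=\mu_j1\{i(j)=i\}$ and $R=-(I-P^T)S$. Then
$$dx_t=(\ell+Ra_t)\,dt+dM_t,$$
where $M$ is a martingale whose jumps have length at most $\sqrt2$. Its predictable covariation has rate
$$\Sigma(a_t)=\operatorname{diag}(\ell)+\sum_i(Sa_t)_i\Gamma_i.$$
Here $\Gamma_i$ is the second-moment matrix of the change in $x$ caused by a completion at $i$.

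### 2.2. Network parameters.

Let $f=(I-P^T)^{-1}\ell$ be the vector of flows, and assume $f>0$. An allocation is *balanced* if $Sa=f$. Every balanced allocation has $\ell+Ra=0$ and gives the same matrix $\Sigma(a)$, which we denote by $\Sigma$. The traffic intensity and the *peak-to-mean ratio* are
$$\rho=\min\{\|Ca\|_\infty: a\ge0,\ Sa=f\},\qquad \beta=\max_i\max_{a\in\mathcal A}\frac{(Sa)_i}{f_i}.$$
We assume $\rho<1$, which implies $\beta\ge1$.

Choose the time unit so that $\min_j\mu_j=1$. Let $D\ge2$ be the least integer with the following properties.

(i) Each buffer and each resource is involved in at most $D$ activities, and each activity uses at most $D$ resources.

(ii) For all $j$, $\mu_j\le D$ and $d_j\le Dw_{i(j)}$.

(iii) $(I-P^T)^{-1}f\le Df$.

Property (iii) says that a job entering any given buffer has made at most $D$ visits on average, counting the current one. It holds if all routes have at most $D$ steps. Define
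$$\Delta=\frac{\beta D}{1-\rho},\qquad L=\min\{38\log\Delta,\ \log(40\beta N^4)\}.$$

We write $\|z\|_V=(z^TVz)^{1/2}$. From here on, $O(\cdot)$ hides only absolute constants. Data are rational, and running time is measured against their encoding length.

## 3. A linear programming approximation.

Let $y$ be the deviation of the state from a target, and let $v$ be the deviation of the allocation from a balanced one. If we ignore boundaries and freeze the covariance at $\Sigma$, the quadratic function $h(y)=y^THy$ has drift $2y^THRv+\operatorname{tr}(H\Sigma)$.

We introduce the slack functions $y_i^2$ and $(c_k^Tv)^2$, with penalties $m_i^2$ and $s_k^2$, where $m,s>0$. The counterpart of the cost-shaping LP of [7], with zero running cost, is

$$\begin{aligned}
\underset{H\succeq0,\ q\ge0,\ r\ge0,\ \lambda}{\text{minimize}}\quad&-\lambda+\sum_iq_im_i^2+\sum_kr_ks_k^2,\\
\text{subject to}\quad&2y^THRv+\operatorname{tr}(H\Sigma)+\sum_iq_iy_i^2+\sum_kr_k(c_k^Tv)^2\ge\lambda\quad\forall\,y,v.
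\end{aligned}\tag{1}$$

This semi-infinite LP is homogeneous, so its value is either zero or $-\infty$. We are interested in the penalties for which it is bounded.

### 3.1. Relation to covariance control.

Let $\mathcal F$ be the set of pairs $m,s>0$ for which there are $V\succ0$ and $Y\in\Re^{p\times n}$ with
$$RY+Y^TR^T+\Sigma\preceq0,\qquad V_{ii}\le m_i^2\ \ \forall i,\qquad c_k^TYV^{-1}Y^Tc_k\le s_k^2\ \ \forall k.\tag{2}$$
In the model without boundaries, (2) says that the feedback $v=YV^{-1}y$ keeps the standard deviations of the queues below $m$ and those of the slacks below $s$.

**Lemma 3.1.** *Problem (1) is bounded if and only if $(m,s)\in\mathcal F$. The set $\mathcal F$ is convex. It is preserved by increasing $m$ or $s$, and by the maps $(m,s)\mapsto(tm,s/t)$ for $t>0$.*

We therefore choose the penalties by convex optimization. With $\epsilon=\Delta^{-6}$ and $\bar m=\Delta^{41}$, consider

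$$\begin{aligned}
\underset{m,\,a}{\text{minimize}}\quad&w^Tm+d^Ta,\\
\text{subject to}\quad&(m,\sigma(a))\in\mathcal F,\quad Sa=f,\quad\sigma(a)\ge\epsilon\mathbf 1,\quad\mathbf 1\le m\le\bar m\mathbf 1.
\end{aligned}\tag{3}$$

### 3.2. A performance bound.

Problem (3) uses a single number to bound both the mean and the standard deviation of each quantity. An optimal policy need not satisfy such bounds. For instance, the idleness of a heavily loaded server has a standard deviation far above its mean. The next theorem shows that little is lost by imposing them.

**Theorem 3.1.** *Let $u$ have finite average cost, and let $(m^*,a^*)$ be any limit point of $T^{-1}\mathrm E\int_0^T(x_t,a_t)\,dt$ as $T\to\infty$. Then (3) has a feasible solution with*
$$m\le O(\beta L)\,m^*,\qquad d^Ta\le d^Ta^*+w^Tm^*.$$
*In particular, the value of (3) is at most $O(\beta L)\lambda^*$.*

Together with the policy of §4, this gives our main result.

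**Theorem 3.2.** *For every network of §2, one can compute in polynomial time a number $\tilde\lambda$ and the parameters of a policy $\tilde u$ such that*
$$\lambda^*\le\lambda_{\tilde u}\le\tilde\lambda\le O\big(\beta\,\log\Delta\cdot\min\{\log\Delta,\ \log(\beta N)\}\big)\,\lambda^*.$$

The bound contains no approximation error, mixing time, or distribution mismatch term. Every parameter of the algorithm is computed from the data.

## 4. A policy with restarts.

Fix a balanced allocation $\bar a$ with $s=\sigma(\bar a)\ge\epsilon\mathbf 1$. Fix also $m$ with $\mathbf 1\le m\le2\bar m\mathbf 1$, and a solution $(V,Y)$ of (2). For an integer $\kappa\ge4$, set
$$K=\frac1\kappa Y(V+I)^{-1},\qquad A=RK,\qquad T=\frac{144\,\beta D\kappa^2\bar m^2}{\epsilon}.$$

The linear rule $\bar a+K\xi$ can be infeasible, so we cut it off locally. Let $\mathcal N(j)$ consist of the constraints of the resources used by $j$, together with the nonnegativity constraints of all activities that use those resources. Define
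$$\chi_j(\xi)=\min\Big\{1,\Big(2-4\max_{k\in\mathcal N(j)}\frac{|c_k^TK\xi|}{s_k}\Big)^+\Big\},\qquad a_j(\xi)=\chi_j(\xi)\,(\bar a+K\xi)_j.\tag{4}$$

The policy divides time into epochs of length $T$. It labels each job *regular*, *waiting*, or *released*. New arrivals are regular.

1. **Regular jobs.** The controller maintains a shadow process $\tilde x\in\mathbb Z^n$ and a vector $\xi\in\Re^n$. The shadow process makes the transitions of the network under the allocation $a(\xi_{t-})$, but ignores emptiness. It sees the real external arrivals. Its completions at buffer $i$ are real completions of regular jobs whenever one is present, and are simulated otherwise. The vector $\xi$ follows
$$d\xi=A\xi\,dt+\big[d\tilde x-(\ell+Ra(\xi))\,dt\big].\tag{5}$$

2. **Restart.** Each epoch begins with $\tilde x=\xi=0$. At its end, all regular jobs become waiting jobs and stay where they are.

3. **Released jobs.** At buffer $i$, a Poisson clock of rate $\epsilon f_i/(4D)$ releases one waiting job, or a fictitious job if none is waiting. Released jobs complete their routes under the constant allocation $\epsilon\bar a/2$. Service of fictitious jobs is simulated.

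When an activity serves both regular and released jobs, each completion is attributed at random in proportion to the two rates.

**Theorem 4.1.** *There is an absolute constant $\kappa_0$ such that the following holds for $\kappa=\lceil\kappa_0\log\Delta\rceil$. The policy is admissible, its allocation never exceeds $2\bar a$, and the long-run mean length of each queue $i$ is at most $7\kappa m_i$.*

The size of the network does not appear because $\xi$ is driven only by the martingale in brackets in (5). A cutoff can only reduce the covariance of that martingale, so it cannot spoil the concentration of $\xi$ elsewhere. Cutoffs do create a discrepancy between $\xi$ and $\tilde x$. This discrepancy has small expectation at each buffer and is cleared at each restart.

## 5. The impact of heavy traffic.

An algorithm *estimates $\lambda^*$ within a factor $\Lambda$* if its output lies in $[\lambda^*,\Lambda\lambda^*]$. The standard conjecture FPT $\ne$ W[1] says that $k$-cliques cannot be detected in time $g(k)$ times a fixed polynomial in the size of the graph, for any computable $g$ [9].

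**Theorem 5.1.** *Consider networks with $P=0$, $d=0$, all $\mu_j=1$, $\beta\le3$, and $D\le3$. Fix $c\ge0$ and $0\le\alpha<1$. Suppose that a polynomial-time algorithm estimates $\lambda^*$ for these networks within a factor*
$$O\Big((\log N)^c\,\big(\log\tfrac{2}{1-\rho}\big)^\alpha\Big).$$
*Then FPT = W[1]. If $\alpha=0$, then P = NP.*

Theorem 3.2 attains $c=\alpha=1$ for these networks.

The source of hardness is the safety stock. Suppose that capacity is lost whenever a certain small set of expensive buffers is empty. Those buffers must then hold about $\log\frac1{1-\rho}$ jobs, up to a factor logarithmic in $N$. If only large sets have this effect, $O(\log N)$ jobs per buffer suffice. It is hard to tell which case applies.

## 6. Application: Scheduling and service-rate control.

In a multiclass queueing network, each class has one activity and uses one station. If class $i$ has utilization $\rho_i=f_i/\mu_i$, then $\beta=1/\min_i\rho_i$, and no station has more than $\beta$ classes. Theorem 3.2 gives the following.

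**Corollary 6.1.** *Consider open Markovian multiclass networks with preemptive service and linear holding costs. Suppose that each class has utilization at least $1/\beta$, service rates differ by a factor of at most $D_0$, and routes have at most $D_0$ steps. If every station has load at most $\rho<1$, then a policy within a factor $O(\beta\log^2\frac{2\beta D_0}{1-\rho})$ of optimal can be computed in polynomial time.*

For service-rate control, take one resource per station and one activity per available speed, with $d_j$ the cost of that speed. With one buffer, this is the model of [7, §6] with idling permitted. Theorem 3.2 applies to networks of any number of such stations.

## 7. Relation to prior work.

In [7, Lemma 3.1], the cost-shaping LP is bounded once the penalty exceeds the mean of the slack function under an optimal policy. Our slack functions are quadratic, so the analogous condition would involve second moments. Theorem 3.1 shows that first moments suffice, at a logarithmic price. First moments are what the cost measures, and this is why an approximation ratio follows.

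Several ingredients are known.

- Inequalities such as (2) are standard in linear control [3], and quadratic bounds for constrained stochastic control appear in [24].
- Linear control rules for job shops go back to Graves [10]. Logarithmic safety stocks are studied by Meyn [19].
- Testing a policy against a linear function of the noise is the idea of dual linear decision rules [15]. Our truncation estimate is a form of the level-one inequality [20].
- The hashed clique formula in the proof of Theorem 5.1 follows Marx [18], with polynomial fingerprints in the spirit of [12].

The results have limits. The constants are large, the ratio grows with $\beta$, and routing is not controlled. The policy has memory and is randomized. For ratios that are entirely independent of $N$, we place the best exponent of $\log\frac2{1-\rho}$ only between one and two. Theorem 5.1 concerns estimation of the optimal cost, and its instances have widely spread holding costs and superpolynomially small $1-\rho$. It does not exclude better ratios in time polynomial in $1/(1-\rho)$.

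## Appendix A. Proofs.

We start with two auxiliary lemmas.

**Lemma A.1.**

(i) *We have $1/\beta\le f_i\le D^2$ and $0\prec\Sigma\preceq4\operatorname{diag}(f)$. Also, $\Sigma(a)\preceq\beta\Sigma$ for all $a\in\mathcal A$.*

(ii) *There is a balanced $a^\circ$ with $\sigma(a^\circ)\ge\Delta^{-4}\mathbf 1$.*

(iii) *There is a matrix $R^+$ with $RR^+=I$ and $\|(R^+)^Tc_k\|_\Sigma\le2\Delta$ for all $k$.*

*Proof.* (i) Each unit vector lies in $\mathcal A$, and $a\le\mathbf 1$ on $\mathcal A$. This gives the bounds on $f$. Jensen's inequality gives $z^T\Sigma z\ge\sum_if_i((I-P)z)_i^2$, so $\Sigma\succ0$. The upper bound on $\Sigma$ follows from $(z_i-z_{i'})^2\le2z_i^2+2z_{i'}^2$ and $f=\ell+P^Tf$. The last claim follows from $Sa\le\beta f$.

(ii) Let $a^\rho$ attain $\rho$. Put $a'_j=f_{i(j)}/\sum_{j':\,i(j')=i(j)}\mu_{j'}$. Then $Sa'=f$, $1/(\beta D^2)\le a_j'\le1$, and $Ca'\le D\mathbf 1$. Take $a^\circ=(1-t)a^\rho+ta'$ with $t=(1-\rho)/(2D)$.

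(iii) Put $S^+_{ji}=1\{i(j)=i\}\,a_j^\circ/f_i$ and $R^+=-S^+(I-P^T)^{-1}$. Then $RR^+=I$.

The vector $z=(I-P)^{-1}e_i$ counts expected visits to $i$, so its largest entry is $z_i$. Property (iii) of §2.2 gives $f^Tz\le Df_i$, and hence $z_i\le D$. It follows that $\|z\|_\Sigma^2\le4D^2f_i$. Since $\sum_if_i|((S^+)^Tc_k)_i|\le1$, the triangle inequality gives
$$\|(R^+)^Tc_k\|_\Sigma\le\max_i 2D/\sqrt{f_i}\le2\Delta.\qquad\square$$

We use Bernstein's inequality for martingales in the following form [23, Lemma 2.1]. If a martingale $Z$ starts at zero, has jumps bounded by $J$, and has predictable variation at most $\omega^2$, then
$$\Pr(|Z_t|\ge u)\le2\exp\Big(-\frac{u^2}{2\omega^2+2Ju}\Big).\tag{6}$$

**Lemma A.2.** *Let $V\succ0$, $\Omega\succeq0$, and $AV+VA^T\preceq-\Omega$. Let $\xi_0=0$ and $d\xi=A\xi\,dt+dM'$. Suppose that the martingale $M'$ has covariation rate at most $\omega^2\Omega$ and jumps of $V^{-1}$-norm at most $J$. If $\|z\|_V\le1$, then $z^T\xi_t$ has second moment at most $\omega^2$ and satisfies the bound (6).*

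*Proof.* Put $z_t=e^{A^Tt}z$. Then $\frac{d}{dt}\|z_t\|_V^2\le-z_t^T\Omega z_t$, so
$$\|z_t\|_V\le1,\qquad\int_0^\infty z_t^T\Omega z_t\,dt\le1.\tag{7}$$
For fixed $t$, the variable $z^T\xi_t$ is the final value of the martingale $t'\mapsto\int_0^{t'}z_{t-u}^T\,dM'_u$ on $[0,t]$. By (7), its jumps are at most $J$ and its predictable variation is at most $\omega^2$. $\square$

**Proof of Lemma 3.1.** Let $\nu(m,s)$ be the maximum of $\nu$ subject to
$$\begin{pmatrix}V&Y^T\\Y&U\end{pmatrix}\succeq0,\quad RY+Y^TR^T+\nu\Sigma\preceq0,\quad V_{ii}\le m_i^2,\quad c_k^TUc_k\le s_k^2.\tag{8}$$
The $c_k$ include the unit vectors, so the block matrix is bounded and the maximum is attained. If $\nu>0$, then $V\succ0$, because $Vz=0$ implies $Yz=0$ and hence $z^T\Sigma z=0$. Taking a Schur complement shows that $(m,s)\in\mathcal F$ exactly when $\nu(m,s)\ge1$.

Problem (8) is strictly feasible. Its dual minimizes $\sum_iq_im_i^2+\sum_kr_ks_k^2$ over $H\succeq0$ and $q,r\ge0$, subject to $\operatorname{tr}(H\Sigma)=1$ and nonnegativity of the quadratic form in $(y,v)$ that appears in (1). By homogeneity, (1) is bounded exactly when this minimum is at least one.

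For convexity, we claim that $(m,s)\in\mathcal F$ if and only if there are square-integrable matrix functions $G,F$ on $[0,\infty)$ with
$$G(t)=\Sigma^{1/2}+R\int_0^tF(u)\,du,\qquad\|e_i^TG\|_{L^2}\le m_i,\qquad\|c_k^TF\|_{L^2}\le s_k.$$
These conditions are jointly convex in $(G,F,m,s)$. Given (2), take $G(t)=e^{RYV^{-1}t}\Sigma^{1/2}$ and $F=YV^{-1}G$, and use (7). Conversely, $G$ and its derivative are square integrable, so $G(t)\to0$. The matrices $V=\int GG^T$, $Y=\int FG^T$, and $U=\int FF^T$ then satisfy (8) with $\nu=1$.

Monotonicity is clear. The scaling property follows on replacing $V$ by $t^2V$ in (2). $\square$

Before proving Theorem 3.1, we record the optimality conditions of a regularized form of (8).

**Lemma A.3.** *Let $m\ge(2/\beta)\mathbf 1$ and $s>0$. There are $\nu>0$, $V\succeq\beta^{-2}I$, $H\succeq0$, a matrix $K$, and numbers $\theta_k>0$ with the following properties. Write $A=RK$, $\Theta=\sum_k\theta_kc_kc_k^T$, and $Q_0=K^T\Theta K$.*

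(a) *$(m/\nu,s)\in\mathcal F$, $\ AV+VA^T\preceq-\nu\Sigma$, and $\|K^Tc_k\|_V\le s_k$.*

(b) *$\operatorname{tr}(H\Sigma)=1$, $\ R^TH=-\Theta K$, and $HA=-Q_0$. The matrix $A$ is diagonalizable with real eigenvalues.*

(c) *$\sum_k\theta_ks_k^2=\nu$ and $\sum_im_i\|Q_0e_i\|_V\le\nu$.*

*Proof.* Put $g_k=c_k^TYV^{-1}Y^Tc_k/s_k^2$, and let a bar denote the average over $k$. Maximize $\nu$ subject to
$$RY+Y^TR^T+\nu\Sigma\preceq0,\qquad V\succeq\beta^{-2}I,\qquad V_{ii}\le m_i^2,\qquad g_k+\bar g\le1.$$
This problem is convex, and its maximum is attained. It is strictly feasible at $(V,Y,\nu)=(2\beta^{-2}I,0,-1)$. Taking $Y=-tR^+\Sigma$ with small $t>0$ shows that the maximum is positive.

At an optimum, set $K=YV^{-1}$. Then (a) holds, with $(V/\nu^2,Y/\nu)$ as the solution of (2).

Let $H,Z\succeq0$ and $q,r\ge0$ be multipliers for the four groups of constraints. Put $Q=\operatorname{diag}(q)$ and $\theta_k=(r_k+\bar r)/s_k^2$. Stationarity in $\nu$, $Y$, and $V$ gives
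$$\operatorname{tr}(H\Sigma)=1,\qquad R^TH=-\Theta K,\qquad Q=Q_0+Z.$$
Since $H\ne0$ and $R$ has full row rank, $r\ne0$. Thus every $\theta_k$ is positive and $\Theta\succ0$. Now $A=-(R\Theta^{-1}R^T)H$ is similar to a symmetric matrix. This proves (b).

By (a), $A$ is nonsingular, so $0\prec Q_0\preceq Q$. Complementary slackness gives
$$\nu=-2\operatorname{tr}(HAV)=2\operatorname{tr}(Q_0V)=2\sum_kr_k=\sum_k\theta_ks_k^2.$$
It also gives $\operatorname{tr}(QV)=\sum_iq_im_i^2$ and
$$\operatorname{tr}(ZV)=\beta^{-2}\operatorname{tr}Z\le\beta^{-2}\operatorname{tr}Q\le\tfrac14\sum_iq_im_i^2.$$
Hence $\sum_iq_im_i^2\le2\nu/3$. By Cauchy–Schwarz and $Q_0Q^{-1}Q_0\preceq Q_0$,
$$\Big(\sum_im_i\|Q_0e_i\|_V\Big)^2\le\Big(\sum_iq_im_i^2\Big)\operatorname{tr}(VQ_0Q^{-1}Q_0)\le\frac{\nu^2}{3}.\qquad\square$$

**Proof of Theorem 3.1.** Write $\langle F\rangle$ for the upper limit of $T^{-1}\int_0^T\mathrm EF_t\,dt$ along the sequence that defines $(m^*,a^*)$.

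The function $\mathrm E\,\mathbf 1^Tx_t$ is Lipschitz and has bounded time averages, so it is $o(t)$. Therefore $\ell+Ra^*=0$, and $a^*$ is balanced. Averaging $(Sa_t)_i\le\beta f_ix_{t-,i}$ gives $m_i^*\ge1/\beta$.

*Step 1: Filtering the policy.* We first remove slow fluctuations, to obtain bounded second moments. Let $\gamma=\Delta^{-16}$, and define
$$y_t=\int_0^te^{-\gamma(t-u)}dx_u=x_t-\gamma\int_0^te^{-\gamma(t-u)}x_u\,du,$$
$$v_t=a_t-a^*-\gamma\int_0^te^{-\gamma(t-u)}(a_u-a^*)\,du-\gamma R^+\int_0^te^{-\gamma(t-u)}dM_u.$$
Since $dy=dx-\gamma y\,dt$, we have $dy=Rv\,dt+dM$.

The second expression for $y$ gives $\langle|y_i|\rangle\le2m_i^*$. The drift of $x_i$ is at most $\beta f_i\le\Delta^2$ in absolute value, and its variance rate is at most $2\Delta^2$. The first expression therefore gives $\|y_{t,i}\|_{L^2}\le2\Delta^{18}$.

Next, $|c_k^T(a_t-a^*)|\le\min\{1,\sigma_k(a_t)+\sigma_k(a^*)\}$. By Lemma A.1, the martingale term in $c_k^Tv_t$ has $L^2$ norm at most $\Delta\sqrt{2\beta\gamma}\le\epsilon$. Hence $\langle|c_k^Tv|\rangle\le4\sigma_k(a^*)+\epsilon$ and $\|c_k^Tv_t\|_{L^2}\le3$.

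Put
$$\bar a=(1-\Delta^{-2})a^*+\Delta^{-2}a^\circ,\qquad s=6\sigma(\bar a),\qquad m_i=\min\{2m_i^*,2\Delta^{18}\}.$$
Then $\sigma(\bar a)\ge\frac34\sigma(a^*)+\epsilon\mathbf 1$ and $m_i\ge2/\beta$. The estimates above become
$$\langle|y_i|\rangle\le m_i,\quad\|y_{t,i}\|_{L^2}\le\Delta^{19}m_i,\quad\langle|c_k^Tv|\rangle\le s_k,\quad\|c_k^Tv_t\|_{L^2}\le\Delta^{19}s_k.\tag{9}$$

Apply Lemma A.3 to $(m,s)$. We will show that
$$\nu\ge\frac1{4096\,\beta L}.\tag{10}$$
We may assume $\nu<1/(\beta L)$.

*Step 2: A test process.* Let $\xi_0=0$ and
$$d\xi=A\xi\,dt+\chi(\xi_{t-})\,dM,$$
where $\chi$ is a Lipschitz function with values in $[0,1]$, chosen below. Lemma A.2 applies with $\Omega=\nu\Sigma$, $\omega^2=\beta/\nu$, and $J=\sqrt2\beta\le\omega\sqrt{2/L}$. With $u_0=4\omega\sqrt L$, it gives
$$\Pr(|z^T\xi_t|>bu_0)\le2e^{-bL}\qquad\text{for }b\ge1,\ \|z\|_V\le1.\tag{11}$$

Let $\mathcal Z$ consist of the nonzero vectors among $Q_0e_i$, $K^Tc_k$, and $V^{-1/2}e_i$, scaled to unit $V$-norm. We claim that $\chi$ can be chosen so that, for all $z\in\mathcal Z$ and all $i,k,t$,
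$$\langle|y_i\,z^T\xi|\rangle\le4u_0m_i,\qquad\langle|c_k^Tv\,z^T\xi|\rangle\le4u_0s_k,\qquad\Pr(\chi(\xi_t)<1)\le\frac1{2\beta}.\tag{12}$$

*Case $L=38\log\Delta$.* Take $\chi\equiv1$. Integrating (11) gives $\mathrm E[((|z^T\xi_t|-u_0)^+)^2]\le u_0^2e^{-L}$. Thus, for any random variable $F$,
$$\mathrm E|F\,z^T\xi_t|\le u_0\big(\mathrm E|F|+\Delta^{-19}\|F\|_{L^2}\big).$$
Now (12) follows from (9).

*Case $L=\log(40\beta N^4)$.* Define
$$\|\xi\|_*=\max_{z\in\mathcal Z}\sup_{t\ge0}|z^Te^{At}\xi|,\qquad\chi(\xi)=\min\Big\{1,\Big(2-\frac{2\|\xi\|_*}{3u_0}\Big)^+\Big\}.$$
This norm does not increase along the flow $e^{At}$. By (7), a jump changes it by at most $J$. The noise is switched off when $\|\xi\|_*\ge3u_0$. Therefore $\|\xi_t\|_*\le3u_0+J\le4u_0$ at all times, which gives the first two bounds in (12).

For the third bound, fix $z\in\mathcal Z$. Each coordinate of the curve $t\mapsto V^{1/2}e^{A^Tt}z$ lies in $[-1,1]$. By Lemma A.3(b), it is a sum of at most $n$ real exponentials. By Rolle's theorem, its derivative either vanishes identically or has at most $n-1$ zeros. The curve thus has length at most $2n^2$.

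Consequently, $\{e^{A^Tt}z:t\ge0\}$ has a $1/(2\sqrt n)$-net in the $V$-norm that contains $z$ and has at most $5n^3$ points. Let $\mathcal Z'$ be the union of these nets, so that $|\mathcal Z'|\le10N^4$. Since $\mathcal Z'$ contains every $V^{-1/2}e_i$,
$$\|\xi\|_*\le\max_{z\in\mathcal Z'}|z^T\xi|+\frac{\|\xi\|_{V^{-1}}}{2\sqrt n}\le\frac32\max_{z\in\mathcal Z'}|z^T\xi|.$$
By (11), $\Pr(\chi(\xi_t)<1)\le20N^4e^{-L}=1/(2\beta)$. This proves (12).

*Step 3: Comparing the two processes.* Both $y$ and $\xi$ have bounded second moments. Hence $\mathrm E\,y_t^TH\xi_t$ is bounded, and the stochastic integrals in its product rule are martingales. By Lemma A.3(b), the drift of $y^TH\xi$ is
$$\chi(\xi)\operatorname{tr}(H\Sigma(a_t))-\sum_k\theta_k(c_k^Tv)(c_k^TK\xi)-y^TQ_0\xi,$$
and its expected time average tends to zero.

The quantity $\operatorname{tr}(H\Sigma(a_t))$ lies in $[0,\beta]$ and averages to one. By (12), the first term therefore averages to at least $1/2$. Bounding the other terms by (12) and Lemma A.3 gives
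$$\frac12\le4u_0\Big(\sum_k\theta_ks_k^2+\sum_im_i\|Q_0e_i\|_V\Big)\le8u_0\nu=32\sqrt{\beta L\nu}.$$
This is (10).

*Step 4: A feasible solution.* Put $m'=6\cdot4096\,\beta L\,m$. By (10), Lemma A.3(a), and Lemma 3.1, $(m',\sigma(\bar a))\in\mathcal F$. Also $1\le m_i'\le2^{21}\Delta^{20}\le\bar m$. So $(m',\bar a)$ is feasible for (3), and $m'\le O(\beta L)m^*$. Finally,
$$d^T\bar a\le d^Ta^*+\Delta^{-2}D^2w^T\mathbf 1\le d^Ta^*+w^Tm^*.$$
The last assertion of the theorem follows from $w^Tm^*+d^Ta^*\le\lambda_u$. $\square$

**Proof of Theorem 4.1.** *Admissibility.* The map $a(\xi)$ is bounded and locally Lipschitz, so (5) has a unique solution between jumps. Write $\tilde a=\bar a+K\xi$.

Suppose $\chi_j>0$. Then $\bar a_j/2\le\tilde a_j\le3\bar a_j/2$. Moreover, for each resource $k$ used by $j$, we have $\sigma_k(\tilde a)\ge s_k/2$, and every activity using $k$ has a nonnegative level in $\tilde a$. Reducing those levels can only increase the slack.

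Thus $0\le a(\xi)\le3\bar a/2$, and every resource has idle capacity at least $\epsilon/2$. This accommodates the allocation $\epsilon\bar a/2$ for released jobs. The total allocation is at most $2\bar a$.

*Regular jobs.* Put $W=V+I$. By (2),
$$AW+WA^T\preceq-\Sigma/\kappa,\qquad\|e_i\|_W\le\sqrt2\,m_i,\qquad\|K^Tc_k\|_W\le s_k/\kappa.$$
The martingale in (5) has covariation rate at most $2\Sigma$. Lemma A.2 therefore applies with $\omega^2=2\kappa$ and $J=\sqrt2$. Put $\eta=2e^{-\kappa/76}$, which is at most one for large $\kappa_0$. Taking $u=\kappa/4$ in (6) gives, at every time in an epoch,
$$\Pr(|c_k^TK\xi|>s_k/4)\le\eta,\qquad\Pr(|\xi_i|>\sqrt2\,\kappa m_i/4)\le\eta.$$

The lemma also gives $\|\tilde a_j\|_{L^2}\le2\bar a_j$. Since $|\mathcal N(j)|\le2D^2$, Cauchy–Schwarz yields
$$\mathrm E|a_j(\xi)-\tilde a_j|\le3D\sqrt\eta\,\bar a_j.$$
Measure time from the start of the epoch. By (5),
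$$\tilde x_t-\xi_t=\int_0^tR\big(a(\xi_u)-\tilde a_u\big)\,du.$$
We have $\sum_j|R_{ij}|\bar a_j\le2f_i\le2D^2$. Hence $\mathrm E|\tilde x_{t,i}-\xi_{t,i}|\le6D^3T\sqrt\eta$.

Let $b_i=\lceil\kappa m_i\rceil$. Since $\kappa m_i\ge4$, Markov's inequality gives
$$\Pr(|\tilde x_{t,i}|\ge b_i-1)\le7D^3T\sqrt\eta.$$
The process $\tilde x_i$ makes unit jumps at rate at most $3D^2$. Its absolute value can reach $b_i$ only by a jump from $b_i-1$. The probability that this happens during an epoch is therefore at most $21D^5T^2\sqrt\eta$.

Let $B_i=2\sup_{t\le T}|\tilde x_{t,i}|$. The number of jumps of $\tilde x_i$ in an epoch is dominated by a Poisson variable of mean $3D^2T$. By Hölder's inequality,
$$\|B_i\|_{L^2}\le2b_i+O(D^2T)\big(21D^5T^2\sqrt\eta\big)^{1/4}\le3\kappa m_i.$$
The last step holds for large $\kappa_0$, because $T\le\kappa^2\Delta^{O(1)}$.

While buffer $i$ contains regular jobs, every shadow departure from it is real. Every arrival of a regular job is also a shadow arrival. The number of regular jobs at $i$ thus never exceeds $B_i$ during the epoch.

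*Waiting jobs.* The values $B^{(k)}$ of $B_i$ in successive epochs are i.i.d. The numbers $N^{(k)}$ of release events at $i$ are independent of them and are i.i.d. Poisson, with mean $\epsilon f_iT/(4D)\ge(3\kappa m_i)^2$.

The number of waiting jobs just before the $k$th restart is at most $Z_k$, where
$$Z_1=0,\qquad Z_{k+1}=(Z_k+B^{(k)}-N^{(k+1)})^+.$$
Kingman's inequality [14] bounds $\mathrm EZ_k$ by the variance of the increment divided by twice the absolute value of its mean. This gives $\mathrm EZ_k\le2$. The mean number of waiting jobs at $i$ is therefore always at most $2+3\kappa m_i$.

*Released jobs.* These jobs, including the fictitious ones, form a Jackson network. By property (iii) of §2.2, the flow through $i$ is at most $\epsilon f_i/4$. The service rate is $\epsilon f_i/2$. The long-run mean queue length is thus at most one [13].

The three contributions sum to at most $6\kappa m_i+3\le7\kappa m_i$. $\square$

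**Proof of Theorem 3.2.** The numbers $\rho,\beta,D$ and the allocation $a^\circ$ are computed by linear programming and linear algebra. By Lemma A.1, the matrices $Y=-R^+\Sigma/2$ and $V=\Delta^{14}\Sigma$ satisfy (2) whenever $m\ge\Delta^9\mathbf 1$ and $s\ge\epsilon\mathbf 1$. Within the affine space $Sa=f$, the bounded convex feasible set of (3) therefore contains a ball of radius $\Delta^{-O(1)}$ about $(2\Delta^9\mathbf 1,a^\circ)$.

A linear function can be weakly optimized over such a set in polynomial time, given a weak membership oracle [11, §4.3]. Problem (8) supplies the oracle. It is a semidefinite program of polynomial size with explicit bounds and a strictly feasible point, so it can be solved to exponentially small error in polynomial time. Since $\nu(tm,s)=t\,\nu(m,s)$, a small error in $\nu$ amounts to a small rescaling of $m$. Any small violation of the constraints of (3) is removed by moving slightly toward the center of the ball.

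We thus obtain a feasible point of (3) within a factor of two of optimal, and a solution of (8) at that point with $\nu\ge1/2$. After doubling $m$, we have an exact solution of (2) with $m\le2\bar m\mathbf 1$.

Let $\tilde u$ be the corresponding policy of §4, and put $\tilde\lambda=7\kappa(w^Tm+d^Ta)$. Theorem 4.1 gives $\lambda_{\tilde u}\le\tilde\lambda$. Theorem 3.1 gives $\tilde\lambda\le O(\kappa\beta L)\lambda^*$. $\square$

To prove Theorem 5.1, we encode monotone Boolean formulas in networks. A *cut* of such a formula $\phi$ is a set of variables such that $\phi$ is false when exactly those variables are false. Let $\tau(\phi)$ be the least size of a cut.

**Lemma A.4.** *Let $\phi$ be a nonconstant monotone formula with $U$ variables, and let $b\ge4$ be an integer. In time polynomial in $|\phi|$ and $b$, one can construct a network as in Theorem 5.1 with $1-\rho=2^{1-b}$. There is an integer $G=|\phi|^{O(1)}$ such that $N=O(G)$ and:*

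(a) *if $\tau(\phi)\ge b$, then $\lambda^*=O(U\log G)$;*

(b) *in all cases, $\displaystyle\lambda^*\ge\frac{U}{2\tau(\phi)}\Big\lfloor\frac{b-4}{\log_2(2G^2)}\Big\rfloor$.*

*Proof.* Let $\phi'$ be the conjunction of the $U$ formulas obtained by cyclically shifting the variables of $\phi$. Then $\tau(\phi')=\tau(\phi)$, and each shift of a cut of $\phi$ is a cut of $\phi'$.

Write $\phi'$ as a circuit with fan-in and fan-out at most two, copying inputs through one-input AND gates. Let $o$ be its output. Let $G$ exceed both the number of nodes and the number of input-output paths. Put $\delta=2^{1-b}$.

*The network.* Each node $g$ has two activities, with levels $a_g$ and $a_g'$, and a resource constraint $a_g+a_g'\le1$.

- For an input $e$, activity $a_e$ serves an *expensive* buffer with arrival rate $1/2$ and length $x_e$. Activity $a'_e$ serves a *cheap* buffer with arrival rate $1/2-\delta$.
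- For a gate, both activities serve one cheap buffer with arrival rate $1-\delta$.
- An AND gate $g$ adds the constraint $a_g+a_h'\le1$ for each child $h$.
- An OR gate $g$ with children $h_1,h_2$ adds $(a_g+a'_{h_1}+a'_{h_2})/2\le1$.
- A last cheap buffer has arrival rate $1-\delta$. Its one activity satisfies $a_*\le1$ and $a_*/4+a_o'\le1$.

Expensive buffers have holding cost one. The cost of cheap buffers is chosen below. The allocation $a_g=1/2$, $a'_g=1/2-\delta$, $a_*=1-\delta$ is balanced and shows that $\rho=1-\delta$. By inspection, $\beta\le3$ and $D\le3$.

*Proof of (a).* Let $\kappa=O(\log G)$ be an integer with $U(2/3)^\kappa\le1/48$. Set
$$a_e=0\ \text{ if }x_e=0,\qquad a_e=\tfrac14\ \text{ if }1\le x_e\le\kappa,\qquad a_e=1\ \text{ if }x_e>\kappa.$$
Evaluate the circuit with input $e$ true when $x_e>0$. Set $a_g=1/4$ at true gates and $a_g=0$ at false gates. Set $a_g'=1-a_g$ at all nodes, and $a_*=1\{o\text{ is true}\}$. These levels satisfy every constraint. Finally, switch off the activities of empty cheap buffers.

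Each $x_e$ is a birth-death process, and comparison with an M/M/1 queue gives $\mathrm Ex_e\le\kappa+1$. It remains to bound the cheap buffers. Put
$$F=\prod_e\big(1+(2/3)^{x_e}\big),\qquad X=\sum_e(2/3)^{x_e}.$$
The drift of $(2/3)^{x_e}$ is at most $-(2/3)^{x_e}/24+(2/3)^\kappa$. The drift of $F$ is therefore at most $F(1-X)/48$.

Since $F\le e^X$, we always have $F(1-X)\le1$. When $o$ is false, at least $b$ expensive buffers are empty, and $F(1-X)\le-2^b$. So the drift of $24\delta F$ is at most $\delta/2-1\{o\text{ is false}\}$.

For a cheap buffer $i$, let $Z=x_i+\zeta$. Here $\zeta=0$ at a gate, $\zeta=x_e$ at an input $e$, and $\zeta=24\delta F$ at the last buffer. In each case, $Z$ has drift at most $-\delta/2+1\{x_i=0\}$. Since $F\le2^U$, the drift of $Z^2$ is at most $-\delta Z+2\zeta+2^{O(G)}$.

The long-run mean of $x_i$ is thus at most $2^{O(G)}/\delta$. Give each cheap buffer the holding cost $\delta2^{-c_0G}$, where $c_0$ is a large absolute constant. Their total cost is then at most one, which proves (a).

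*Proof of (b).* Fix a policy with finite cost. Put $\iota_g=1-a_g-a_g'$ and $\iota_*=1-a_*$, and let $\iota$ be the sum of these idle fractions. Every limiting mean allocation is balanced, so the long-run mean of $\iota$ is at most $G\delta$.

Let $E$ be a cut of $\phi'$ of size $\tau=\tau(\phi)$. The constraints imply:

- $1/4\le a_o+\iota_o+\iota_*$;
- $a_g\le a_h+\iota_h$ for each child $h$ of an AND gate $g$;
- $a_g\le\sum_h(a_h+\iota_h)$, summed over the children of an OR gate $g$.

Expand these inequalities from the output through nodes that are false under $E$. Each node is reached at most $G$ times, so at all times
$$\sum_{e\in E}a_e\ge\frac1{4G}-\iota.\tag{13}$$

Let $X_E=\sum_{e\in E}x_e$. Along a subsequence of horizons, let $\pi_k$ and $\iota^{(k)}$ be the limiting means of $1\{X_E=k\}$ and $\iota\,1\{X_E=k\}$. Upward and downward crossings of each level have equal rates, and arrivals to $E$ have rate at most $G/2$. By (13),
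$$\pi_0\le4G\iota^{(0)},\qquad\pi_{k+1}\le2G^2\pi_k+4G\iota^{(k+1)}.$$
It follows that $\pi_k\le2\delta(2G^2)^{k+1}$ and $\sum_{j<k}\pi_j\le4\delta(2G^2)^k$.

For $k=\lfloor(b-4)/\log_2(2G^2)\rfloor$, the last sum is at most $1/2$. Every limit point of the time-averaged mean of $X_E$ is therefore at least $k/2$. Sum this bound over the $U$ cyclic shifts of $E$. Each expensive buffer is counted $\tau$ times, which gives (b). $\square$

**Proof of Theorem 5.1.** Take a graph with $n_0$ vertices and an integer $k\ge3$. We may assume that $n_0$ exceeds any given computable function of $k$, since smaller graphs can be searched exhaustively.

Choose a prime $q$ with $n_0^{1/k}\le q\le4n_0^{1/k}$. Identify the vertices with distinct polynomials of degree less than $k$ over $\mathbb F_q$. For an edge $e$ and $z\in\mathbb F_q$, let $e(z)$ be the set of values of its endpoints at $z$. With one variable $X_e$ per edge, define
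$$\phi=\bigvee_{z\in\mathbb F_q}\ \bigwedge_{y\in\mathbb F_q^k}\ \bigvee_{i<j}\ \bigwedge_{e:\,e(z)=\{y_i,y_j\}}X_e.$$
This formula has size at most $n_0^5$. The edges of any $k$-clique form a cut. Simplify empty conjunctions. If the formula becomes identically true, the graph has no $k$-clique, so assume that it does not.

Let $b=\lfloor\sqrt{q/(2k)}\rfloor$, and suppose that $E$ is a cut with fewer than $b$ edges. Two vertices agree at fewer than $k$ points of $\mathbb F_q$. Since $2kb^2\le q$, some $z$ gives distinct values to all endpoints of edges in $E$. For this $z$, there is a $y$ such that each $\{y_i,y_j\}$ equals $e(z)$ for some $e\in E$. These edges form a $k$-clique.

Thus $\tau(\phi)\le k^2$ if the graph has a $k$-clique, and $\tau(\phi)\ge b$ otherwise. By Lemma A.4, the optimal costs in the two cases are separated by a factor of at least
$$\frac{b}{O(k^2\log^2n_0)}.$$
The assumed algorithm has ratio $O(b^\alpha(\log N)^c)$, and $\log N=O(\log n_0)$. For fixed $k$, the number $b$ grows as a positive power of $n_0$. The algorithm therefore distinguishes the two cases when $n_0$ is large. Its running time is a polynomial in $n_0$ whose degree does not depend on $k$. Hence FPT = W[1].

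Now let $\alpha=0$. For an arbitrary monotone formula $\phi$, run the algorithm on the networks of Lemma A.4 for $b=4,5,\ldots$. Stop when its output is too large to be consistent with the bound in (a). By (a), the final $b$ exceeds $\tau(\phi)$. By (b), it is at most $\tau(\phi)$ times a fixed power of $\log|\phi|$.

The number $\tau(\phi)$ is the least weight of a satisfying assignment of the dual formula. Dinur and Safra [8] proved that this minimum is NP-hard to approximate within $2^{(\log|\phi|)^{1-o(1)}}$. Hence P = NP. $\square$
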